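# The Price of the Counterfactual: Minimax Rates for Shapley Attribution from User Paths

Claude

*Autonomous unpublished manuscript*

The counterfactual adjusted Shapley value (CASV) of Singal, Besbes, Désir, Goyal and Iyengar credits an ad with its Shapley value in a Markov model of the user, less the value it would have had if it acted like no ad. We determine how accurately the CASV of an ad, summed over states, can be estimated from $N$ logged paths when the action probabilities are known and the transitions are not. We assume that the ad is withheld in favor of no ad with relative probability at least $b$, and that a user who sees no ad revisits the current state with probability at most $\gamma$. For fixed $b,\gamma\in(0,1)$ and arbitrarily many states, the minimax root mean squared error has exact order $N^{-1/2}$ if $\gamma<b$, $\sqrt{\log N/N}$ if $\gamma=b$, and $N^{-\omega/2}$ if $\gamma>b$. The exponent $\omega\in(0,1)$ is an explicit ratio of elliptic integrals. For $\gamma>b$ and $m\le N$ states, the rate is $N^{-1/2}+m^{1-\omega/2}/N$ up to logarithmic factors. The lower bounds hold for every estimator and use only two actions and self-loops. The matching estimators allow any number of actions and arbitrary cycles.

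*Key words:* online advertising, attribution, Markov chain, Shapley value, minimax lower bound, harmonic measure

## 1. Introduction

An advertiser who divides the credit for its sales among its ads must allow for the users who would have bought anyway. Singal et al. (2019) do so within a Markov model of the conversion funnel. They prove that the Shapley value (SV) of a state-action pair is obtained by splitting each conversion equally among the distinct pairs on its path. They then subtract the SV that the pair would have had with the transitions of the no-ad action. The difference is the *counterfactual adjusted Shapley value* (CASV).

The two terms are statistically very different. The first is an average over paths of the kind the advertiser observes. Summed over states, it can be estimated to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ paths, however many states there are. The second refers to a different, unobserved chain for each state. Singal et al. handle it by fitting the transition probabilities, which works well in their experiment with four states and millions of users. Their framework also invites much finer states, built from user features and past interactions, and then most states are seen only a few times.

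One might hope that randomization removes this difficulty. With a single decision per user and known action probabilities, inverse propensity weighting attains the rate $N^{-1/2}$ for any number of states. We show that this fails once users can linger in a state, and we find exactly how much is lost.

### 1.1. Related literature

**Attribution.** SV was proposed for attribution by Dalessandro et al. (2012), and Markov models of the funnel appear in Anderl et al. (2016). Singal et al. (2019) give a simulation algorithm for CASV, which takes the chain as input, and a Bayesian variant. We know of no earlier minimax bounds for estimating CASV from data.

**Off-policy evaluation.** Minimax results for bandits are due to Li et al. (2015), Wang et al. (2017) and Ma et al. (2022), the last using Chebyshev polynomials. Yin and Wang (2020) treat tabular Markov models with many episodes per state. Kallus and Uehara (2022) study the competition between growing importance weights and discounting, which also underlies our threshold $\gamma=b$.

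Two works are closest to ours. Hu and Wager (2023) prove slower-than-parametric rates in partially observed models. There, truncated importance weighting is optimal, and the exponent is inversely proportional to the mixing time when mixing is slow. Our chain is fully observed, and truncation is polynomially suboptimal. Zeng et al. (2024) study one decision with $m$ covariate values and *unknown* propensities, where the error is $N^{-1/2}+m/N$ up to a logarithm. Our propensities are known.

**Methods.** The duality between linear estimators and lower bounds comes from Donoho and Liu (1991) and Polyanskiy and Wu (2019). The latter, following Polyanskiy et al. (2017), use complex analysis to locate transitions from parametric to slower rates. Power laws for analytic continuation are classical (Ransford 1995); see Grabovsky and Hovsepyan (2021) and Brown and Grabovsky (2024) for sharp recent results. Harmonic measure also appears in a recent minimax analysis of extrapolation beyond overlap (arXiv:2612.45279). Treating frequent and rare states separately follows Jiao et al. (2015) and Wu and Yang (2016).

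### 1.2. Our approach and contributions

First, we prove a lower bound for all estimators of CASV. We construct two populations of lingering users that produce almost the same logs but different attributions.

Second, we show that the bound is tight up to constants when the number of states is unrestricted. The estimator uses both descriptions of SV. The path description expresses the counterfactual as a series of observable terms. The coalition description shows that these terms are moments of measures on an interval, so the tail of the series can be extrapolated.

Third, we determine the dependence on the number of states up to logarithmic factors.

**Outline.** Section 2 sets up the problem, and Section 3 examines two natural estimators. Section 4 contains the main results. Section 5 compares state-specific and aggregated attribution, and Section 6 concludes. The longer proofs are in the appendices.

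## 2. Model

### 2.1. Markovian model and CASV

There is a finite set $\mathbb S$ of states, together with absorbing states $c$ (conversion) and $q$ (quit). The finite action set contains the no-ad action $1$. A user starts at $s$ with probability $\lambda_s$. At state $s$ the advertiser takes action $a'$ with probability $\beta_s^{a'}$, and the user moves to $s'$ with probability $p^{a'}_{ss'}$. We call this chain $\mathcal M$. A *path* $\mathcal P$ lists a user's state-action pairs and final state, and $u=u(\mathcal P)$ is its number of distinct pairs.

Fix an ad $a\ne1$. Let $\mathcal M_s^a$ be the chain in which $(s,a)$ has the transitions of $(s,1)$. By Proposition 1 and Theorem 2 of Singal et al. (2019), the SV and CASV of $(s,a)$ are
$$\pi_s^a(\mathcal M)=\mathbb E_{\mathcal M}\left[\frac{\mathbb I\{\mathcal P\text{ converts},\ (s,a)\in\mathcal P\}}{u(\mathcal P)}\right],\qquad \psi_s^a=\pi_s^a(\mathcal M)-\pi_s^a(\mathcal M_s^a).$$
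The reader may take these formulas as definitions. Our target is the total attribution to the ad,
$$\Psi:=\sum_s\psi_s^a .$$
Only states in $\mathbb S_a:=\{s:\beta_s^a>0\}$ contribute. Fix $b,\gamma\in(0,1)$.

**Assumption 1 (Absorption).** *From every state, the user reaches $c$ or $q$ with probability one.*

**Assumption 2 (Holdout).** *For all $s\in\mathbb S_a$, we have $b_s:=\beta_s^1/(\beta_s^1+\beta_s^a)\ge b$.*

**Assumption 3 (Return).** *For all $s\in\mathbb S_a$, a user who receives action $1$ at $s$ ever visits $s$ again with probability at most $\gamma$.*

### 2.2. The estimation problem

An estimator $\hat\Psi$ is given $\mathbb S$, $\beta$, $b$, $\gamma$ and $N$ independent complete paths of $\mathcal M$. Define
$$\operatorname{Err}(N,m):=\inf_{\hat\Psi}\ \sup_{\mathcal M}\ \big(\mathbb E(\hat\Psi-\Psi)^2\big)^{1/2},$$
where the supremum is over chains with $|\mathbb S|\le m$ that satisfy Assumptions 1–3. Let $\operatorname{Err}(N,\infty):=\sup_m\operatorname{Err}(N,m)$. "Error" always means root mean squared error. The constant $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $b$ and $\gamma$.

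The factual part $\sum_s\pi_s^a(\mathcal M)$ is the mean of a $[0,1]$-valued function of the path. Its sample mean has error at most $N^{-1/2}$, so our estimators need only address the counterfactual part.

### 2.3. Trials and segments

A *trial* at $s\in\mathbb S_a$ is a step at $s$ whose action is $1$ or $a$. The *prefix* is the part of the path before the first trial at $s$. The *segment* following a trial runs until the next trial at $s$ or until absorption.

We use the following consequences of the Markov property.

- The action at a trial is $1$ with probability $b_s$, independently of the past.
- After action $1$, the segment has a law $\xi_s$ that does not depend on the past. It ends in another trial with probability at most $\gamma$.
- In $\mathcal M_s^a$, the prefix has the same law as in $\mathcal M$, and every segment has law $\xi_s$ whichever action was taken.

## 3. Current approaches and limitations

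### 3.1. Fitting the chain

Algorithm 1 of Singal et al. (2019) weights paths by products of the ratios $p^1_{ss'}/p^a_{ss'}$. These must be estimated at each state, and their empirical versions are undefined where one of the two actions was never observed.

### 3.2. Weighting by action probabilities

One can instead use the known $\beta$. For $i\ge0$, let $E_{s,i}$ be the event that the path converts, does not contain $(s,a)$, and contains $(s,1)$ exactly $i+1$ times. Put
$$\kappa_{s,i}(u):=\frac{(1-b_s)^{i+1}}{u}+\frac{1-b_s^{i+1}-(1-b_s)^{i+1}}{u+1}\in\Big[0,\frac1u\Big].$$

**Lemma 1 (Change of measure).** *For $s\in\mathbb S_a$,*
$$\pi_s^a(\mathcal M_s^a)=\sum_{i\ge0}b_s^{-(i+1)}\,\mathbb E_{\mathcal M}\big[\mathbb I_{E_{s,i}}\,\kappa_{s,i}(u)\big].\tag{1}$$

*Proof.* Fix the prefix and segments of a converting path with $i+1$ trials at $s$. Let $\mathcal P\in E_{s,i}$ be the path obtained by taking action $1$ at every trial. Under $\mathcal M_s^a$, this prefix and these segments have probability $b_s^{-(i+1)}\,\mathbb P_{\mathcal M}(\mathcal P)$, and given them the trial actions are independent. The credit of $(s,a)$ is $0$ if all trial actions are $1$, is $1/u(\mathcal P)$ if all are $a$, and is $1/(u(\mathcal P)+1)$ otherwise. □

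**Example 1 (A lingering user).** Take one state with $\beta^1=b$ and $\beta^a=1-b$. The ad converts the user at once. With no ad, the user stays with probability $\gamma x$ and otherwise moves to $\theta$, where $x\in[0,1]$ and $\theta\in\{c,q\}$. We call $(x,\theta)$ the *type* of the state. Thus $\theta$ records whether the user would have bought anyway.

The factual credit $T_0(x)\in[0,1]$ does not depend on $\theta$. The counterfactual credit is $\mathbb I\{\theta=c\}\,T(x)$, where
$$T(x)=(1-\gamma x)\sum_{i\ge0}(\gamma x)^i\,\frac{1-b^{i+1}+(1-b)^{i+1}}2\in[0,1].\tag{2}$$

Consider type $(1,c)$, and estimate the terms $i<k$ of (1) by sample means. The bias is of order $\gamma^k$, and the second moment per path is of order $\sum_{i<k}(\gamma/b)^i$. Without truncation, the variance is infinite when $\gamma\ge b$. For $\gamma>b$, the best truncation has error of order $N^{-\omega_0/2}$, where
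$$\omega_0:=\frac{2\log(1/\gamma)}{\log(1/(b\gamma))}.$$

## 4. Characterizing the minimax error

### 4.1. Characterization

For $\gamma\ge b$, define
$$\omega:=\int_1^{1/\gamma}\frac{dt}{\sqrt{t(t-1)(1-b\gamma t)}}\ \Bigg/\ \int_1^{1/\sqrt{b\gamma}}\frac{dt}{\sqrt{t(t-1)(1-b\gamma t)}}.\tag{3}$$
Then $0<\omega<1$ when $\gamma>b$. For $0<\delta\le1$, let
$$\rho(\delta):=\begin{cases}\delta&\text{if }\gamma<b,\\ \delta\sqrt{\log(e/\delta)}&\text{if }\gamma=b,\\ \delta^{\omega}&\text{if }\gamma>b.\end{cases}$$

**Theorem 1 (Arbitrary state spaces).** *For all $b,\gamma\in(0,1)$ and $N\ge1$,*
$$\operatorname{Err}(N,\infty)\asymp\rho(N^{-1/2}).$$

**Theorem 2 (Dependence on the number of states).** *Suppose $\gamma>b$. For $2\le m\le N$,*
$$\frac1{\sqrt N}+\frac{(m/\log m)^{1-\omega/2}}N\ \lesssim\ \operatorname{Err}(N,m)\ \lesssim\ (\log N)^2\left(\frac1{\sqrt N}+\frac{m^{1-\omega/2}}N\right).$$

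For $\gamma>b$, the two theorems show that the number of paths needed for error $\varepsilon$ is
$$\frac1{\varepsilon^{2}}+\min\left\{\frac{m^{1-\omega/2}}\varepsilon,\ \frac1{\varepsilon^{2/\omega}}\right\},$$
up to powers of $\log(1/\varepsilon)$. Ignoring logarithms, the state space can be refined at no cost in the rate until $m=N^{1/(2-\omega)}$, and no further.

**Remark 1 (Size of the exponent).** Fix $b$ and let $\gamma\to1$. The numerator of (3) is asymptotic to $2\sqrt{(1-\gamma)/(1-b)}$, and the denominator has a positive finite limit. The optimal sample-size exponent $2/\omega$ therefore grows like $(1-\gamma)^{-1/2}$. The exponent $2/\omega_0$ of truncation grows like $(1-\gamma)^{-1}$. Some rounded values follow.

| $b$ | $\gamma$ | Unadjusted SV | CASV, optimal | CASV, truncated weights |
|---|---|---|---|---|
| 0.5 | 0.9 | $\varepsilon^{-2}$ | $\varepsilon^{-4.2}$ | $\varepsilon^{-7.6}$ |
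| 0.1 | 0.9 | $\varepsilon^{-2}$ | $\varepsilon^{-7.6}$ | $\varepsilon^{-22.9}$ |

The regime $\gamma>b$ occurs in practice. Singal et al. (2019) report no-ad frequencies of 10–50%, e-mail frequencies of 40–90%, and self-loop probabilities mostly above 90%. Our results concern finer state spaces and do not call their four-state estimates into question.

### 4.2. The lower bound

**Proposition 1 (Indistinguishable populations).** *We always have $\operatorname{Err}(N,m)\gtrsim N^{-1/2}$. If $\gamma\ge b$, there is $n_0=n_0(b,\gamma)$ such that, whenever $n_0\le n\le N$ and $m\ge\lceil n\log n\rceil+1$,*
$$\operatorname{Err}(N,m)\gtrsim\frac nN\,\rho(n^{-1/2}).$$

*Proof sketch.* Spread about $n$ users over many copies of Example 1 with random types. A run of $i$ no-ad self-loops has probability $(b\gamma x)^i$. The logs therefore reveal the moments of the type distribution with geometrically decreasing precision. The target depends on these moments through $T$, with weights of order $\gamma^i$. We perturb the type distribution by an oscillating signed measure that changes the logs very little and the target much more. Appendix B gives the proof. □

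Taking $n=N$ gives the lower bound in Theorem 1. Taking $n=\lfloor m/(3\log m)\rfloor$ gives the one in Theorem 2. If $n<n_0$ in either case, or if $\gamma<b$, the bound $N^{-1/2}$ suffices.

### 4.3. Algorithms

In a general chain, the weight $1/u$ couples all segments of a path, so the terms of (1) need not form a geometric series. Passing from paths back to coalitions removes the coupling.

**Lemma 2 (Moment representation).** *For $s\in\mathbb S_a$ and $j\in\{0,1\}$, there is a positive measure $\nu_{s,j}$ on $[0,1]$ such that*
$$\mathbb E_{\mathcal M}\left[\frac{\mathbb I_{E_{s,i}}}{u+j}\right]=(b_s\gamma)^i\int x^i\,d\nu_{s,j}(x)\qquad\text{for all }i\ge0.$$
*Both measures have mass at most $W_s:=\mathbb E_{\mathcal M}[\mathbb I_{E_{s,0}}/u]$, and $\sum_sW_s\le1$.*

This reduces estimation to approximating one function. Put
$$h(x):=\frac1{1-\gamma x},\qquad R:=\frac1{\sqrt{b\gamma}}.$$
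For a real polynomial $f=\sum_if_ix^i$, let $\|f\|_R^2:=\sum_if_i^2R^{2i}$. Write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$.

**Lemma 3 (Stable approximation).** *For each $\delta\in(0,1]$, there is a real polynomial $f$ with*
$$\|h-f\|_\infty+\delta\|f\|_R\lesssim\rho(\delta).$$

Finding $f$ is a convex problem that involves neither the chain nor the data.

**Algorithm 1 (Extrapolated weights).** The input is a set $\mathbb T\subseteq\mathbb S_a$, a sample of $n$ paths, and a number $W\ge1/n$.

1. Take $f$ from Lemma 3 with $\delta=(nW)^{-1/2}$.
2. For each path, compute $Z=\sum_{s\in\mathbb T}Z_s$, where
$$Z_s:=\sum_{i\ge0}\frac{f_i}{\gamma^i}\;b_s^{-(i+1)}\,\mathbb I_{E_{s,i}}\,\kappa_{s,i}(u).$$
3. Return the sample mean of $Z$.

**Proposition 2 (Error of Algorithm 1).** *If $W\ge\sum_{s\in\mathbb T}W_s$, then Algorithm 1 estimates $\sum_{s\in\mathbb T}\pi_s^a(\mathcal M_s^a)$ with error $\lesssim W\rho\big((nW)^{-1/2}\big)$.*

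The two lemmas and the proposition are proved in Appendix C. The choice $\mathbb T=\mathbb S_a$, $W=1$, $n=N$ completes the proof of Theorem 1.

For Theorem 2, we apply Algorithm 1 only to rare states. At a frequent state, we assemble counterfactual paths from the no-ad segments of different users. The same user then contributes to many states, and the main task is to control the resulting correlation. This is done in Appendix D.

## 5. Value of state-specific attribution

Section 7 of Singal et al. (2019) considers an aggregated model whose players are actions. Each conversion is split among the distinct actions on its path, and the counterfactual changes $a$ at all states at once. This model has fewer players, but it can need exponentially more data. The following is the standard combination-lock construction (see Li et al. 2015).

**Example 2 (Aggregated CASV has no uniform rate).** Place $m$ states in a line, with all users starting at the first, and let $\beta_s^1=b$ and $\beta_s^a=1-b$. The ad converts at once. No ad advances the user, from the last state to $\theta\in\{c,q\}$. No state is revisited, so Theorem 1 with any $\gamma<b$ gives the rate $N^{-1/2}$ for $\Psi$.

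In the aggregated model, the factual credit of $a$ does not depend on $\theta$. Its counterfactual credit is $0$ if $\theta=q$ and at least $(1-b)/2$ if $\theta=c$. The logs reveal $\theta$ with probability at most $Nb^m$. If $N\le b^{-m}/2$, every estimator therefore has error at least $(1-b)/8$ on one of the two chains.

## 6. Conclusions and further research

For arbitrarily fine state spaces, the counterfactual adjustment preserves the parametric rate exactly when the holdout probability $b$ exceeds the return probability $\gamma$. When $\gamma>b$, the best possible rate is $N^{-\omega/2}$, and reweighting the observed paths attains it.

Several questions remain. The bounds in Theorem 2 differ by logarithmic factors, and we have not tracked the dependence of constants on $b$ and $\gamma$. Our estimators need the bound $\gamma$ and uncensored paths. Finally, the ad in our hard instances acts immediately. Better rates may be possible if users are known to linger under every action.

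## Appendix A: The exponent as a harmonic measure

Suppose $\gamma\ge b$, and let $y:=1/\gamma$ be the pole of $h$. Then $1<y\le R$, with equality only when $\gamma=b$. Let $\Gamma$ be the circle $|\zeta|=R$. We use the classical conformal map of the Grötzsch ring.

By the Schwarz–Christoffel formula,
$$G(\zeta)=\int_1^\zeta\frac{dt}{\sqrt{t(t-1)(R^2-t)}},$$
with the root positive on $(1,R^2)$, maps the upper half-plane conformally onto a rectangle $(0,2A)\times(0,A')$. It extends continuously to the boundary, sending $[0,1]$ to the left side and $[R^2,\infty]$ to the right side.

Put $\Phi=\exp(\pi G/A')$ and $\mu=\pi A/A'$. The function $\Phi$ is real on $(-\infty,0)$ and on $(1,R^2)$. By reflection it extends to a conformal map
$$\Phi:\ \mathbb C\setminus\big([0,1]\cup[R^2,\infty)\big)\longrightarrow\{1<|w|<e^{2\mu}\},\qquad\Phi(\bar\zeta)=\overline{\Phi(\zeta)}.$$
It has continuous boundary values of modulus $1$ on each side of $[0,1]$.

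The inversion $\zeta\mapsto R^2/\bar\zeta$ exchanges the two slits. Uniqueness for the Dirichlet problem gives
$$\log|\Phi(\zeta)|+\log|\Phi(R^2/\bar\zeta)|=2\mu.$$
Hence $|\Phi|=e^\mu$ on $\Gamma$. By the maximum principle, $|\Phi|$ is smaller inside $\Gamma$ and larger outside. In particular $G(R)=A$, so (3) gives
$$\Phi(y)=e^{\mu\omega}.\tag{4}$$
On $D:=\{|\zeta|<R\}\setminus[0,1]$, the harmonic function $\mu^{-1}\log|\Phi|$ has boundary values $1$ on $\Gamma$ and $0$ on the slit. For $\gamma>b$, therefore, $\omega$ is the harmonic measure of $\Gamma$ in $D$ seen from $y$.

## Appendix B: Proof of Proposition 1

For the bound $N^{-1/2}$, take one state with $\beta^1=b$ and $\beta^a=1-b$. No ad leads to $q$. The ad leads to $c$ with probability $p$ and to $q$ otherwise, so $\Psi=(1-b)p$. The logs under $p=1/2+1/(4\sqrt N)$ and $p=1/2$ have Kullback–Leibler divergence at most $1/4$. Le Cam's two-point bound (Tsybakov 2009, Chapter 2) gives the claim.

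Now suppose $\gamma\ge b$. We use two priors and proceed in four steps.

**Step 1: An oscillating measure.** Define $T^*(x):=(1-(1-b)\gamma x)\,T(x)/(1-\gamma x)$. Summing (2) gives
$$T^*(x)=\frac b2\,h(x)+(1-b)-\frac{b\,(1-(1-b)\gamma x)}{2(1-b\gamma x)}.$$
Thus $T^*-\frac b2h$ is holomorphic in $|\zeta|<R^2$.

We claim that, for all sufficiently small $\delta$, there is a signed measure $\sigma$ on $[0,1]$ of total variation norm at most $1$ such that
$$\sum_{i\ge0}R^{-2i}\Big(\int x^if\,d\sigma\Big)^2\lesssim\delta^2\max_\Gamma|f|^2\quad\text{for every real polynomial }f,\tag{5}$$
$$\int T^*\,d\sigma\gtrsim\rho(\delta).\tag{6}$$

Define
$$F:=\begin{cases}\Phi^{-k},\quad k=\lceil\log(1/\delta)/\mu\rceil,&\text{if }\gamma>b,\\[2pt] \delta k^{-1/2}\sum_{j=1}^k(e^\mu/\Phi)^j,\quad k=\lfloor\log(1/\delta)/(4\mu)\rfloor,&\text{if }\gamma=b.\end{cases}$$
Fix $R'\in(R,R^2)$. For small $\delta$, the function $F$ has four properties.

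1. *$|F|\le1$ on both sides of $[0,1]$.* In the second case, $|F|\le\sqrt k\,\delta^{3/4}$ there.
2. *The mean of $|F|^2$ on $\Gamma$ is $\lesssim\delta^2$.* In the second case, substitute $w=\Phi(\zeta)$ and use orthogonality of the powers of $w$. The substitution is a diffeomorphism of $\Gamma$ onto $|w|=e^\mu$.
3. *$|F|\lesssim\delta$ on $|\zeta|=R'$.* On this circle, $e^\mu/|\Phi|$ is bounded by a constant less than one.
4. *$F(y)\gtrsim\rho(\delta)$.* By (4), $F(y)$ equals $e^{-k\mu\omega}$ in the first case and $\delta\sqrt k$ in the second.

Let $d\sigma=-\pi^{-1}\operatorname{Im}F(x+\mathrm i0)\,dx$ on $[0,1]$. Its norm is at most $1$ by property 1. For $f$ holomorphic near $[0,1]$, collapsing a small contour onto the slit gives
$$\int f\,d\sigma=\frac1{2\pi\mathrm i}\oint fF\,d\zeta.$$
If $f$ is a polynomial, move the contour to $\Gamma$. The numbers $R^{-i-1}\int x^if\,d\sigma$ are then distinct Fourier coefficients of $fF$ on $\Gamma$. Bessel's inequality and property 2 give (5).

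For $f=T^*$, move the contour to $|\zeta|=R'$. It crosses only the pole at $y$, where $T^*$ has residue $-by/2$. By property 3,
$$\int T^*d\sigma=\tfrac12by\,F(y)+O(\delta).$$
Since $\delta=o(\rho(\delta))$, property 4 gives (6).

**Step 2: Two priors.** Let $\delta=\eta/\sqrt n$, where the constant $\eta\in(0,1)$ is chosen in Step 3. Put
$$d\tau=\frac{1-\gamma}2\cdot\frac{1-(1-b)\gamma x}{1-\gamma x}\,d\sigma,$$
and let $\tau=\tau_+-\tau_-$ be its Jordan decomposition. The norm of $\tau$ is at most $1/2$.

The prior $\Pi_+$ on types places $\tau_+$ on $[0,1]\times\{c\}$ and $\tau_-$ on $[0,1]\times\{q\}$. It splits the remaining mass equally between $(1,c)$ and $(1,q)$. The prior $\Pi_-$ exchanges $\tau_+$ and $\tau_-$. The two priors have the same $x$-marginal, and both give mass at least $1/4$ to each of $(1,c)$ and $(1,q)$.

Let $J=\lceil n\log n\rceil$ and $\ell=n/J\le1/\log n$. The chain consists of $J$ copies of Example 1, each with initial probability $\ell/N$. One further state takes the remaining traffic and sends it to $q$ under both actions. The $J$ types are drawn independently, all from $\Pi_+$ or all from $\Pi_-$. Every resulting chain satisfies Assumptions 1–3, and
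$$\Psi=\frac\ell N\sum_{s=1}^J\big(T_0(x_s)-\mathbb I\{\theta_s=c\}\,T(x_s)\big).$$
Under either prior, $\operatorname{Var}\Psi\le J\ell^2/N^2\le n/N^2$. By (6), the two prior means differ by
$$\Delta=\frac nN\int T\,d\tau=\frac nN\cdot\frac{1-\gamma}2\int T^*d\sigma\gtrsim\frac nN\,\rho(\delta).\tag{7}$$

**Step 3: The logs are close.** The initial states have the same law under both priors. Given them, the logs of different states are independent.

Consider a state with $K\ge1$ users. Its log records each user's number of self-loops, the set of users who left under no ad, and, if this set is nonempty, their common destination. Let $I$ be the total number of self-loops and $L$ the size of the set. Given the type $(x,\theta)$, the log has probability
$$w\,x^I(1-\gamma x)^L,\qquad w:=R^{-2I}b^L(1-b)^{K-L},$$
provided that $L=0$ or the destination is $\theta$. Otherwise it has probability zero.

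Logs with $L=0$ are equally likely under the two priors. For $L\ge1$, both probabilities are at least $w(1-\gamma)^L/4$, and they differ by $\pm w\,d_{I,L}$, where
$$d_{I,L}:=\int x^I(1-\gamma x)^L\,d\tau .$$
The $\chi^2$-divergence between the two laws of this log therefore satisfies
$$\chi_K^2\le8\sum_{L=1}^K\binom KL\frac{b^L(1-b)^{K-L}}{(1-\gamma)^L}\sum_{I\ge0}\binom{I+K-1}{K-1}R^{-2I}d_{I,L}^2.\tag{8}$$
We have $|d_{I,L}|\le1$. For $L\ge1$, the density of $(1-\gamma x)^L\,d\tau$ with respect to $\sigma$ is a polynomial bounded by $(1+R)^L$ on $\Gamma$. So (5) gives
$$\sum_IR^{-2I}d_{I,L}^2\lesssim(1+R)^{2L}\delta^2.$$

Put $z=\log(1/\delta)\ge1$ and $t=R^{-1/z}$. A binomial probability is at most one, so
$$\binom{I+K-1}{K-1}\le t^{-I}(1-t)^{-(K-1)}\le t^{-I}(Cz)^{K-1}.$$
For $I\le2z/\log R$ we have $t^{-I}\le e^2$. For larger $I$ we have $t^{-I}R^{-2I}\le R^{-I}$, and these terms sum to at most $C\delta^2$. Substituting in (8) gives
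$$\chi_K^2\le C^Kz^{K-1}\delta^2.$$

A state receives $K$ users with probability at most $\ell^K/K!$. Kullback–Leibler divergence is additive and is at most $\chi^2$-divergence. The divergence between the full logs is thus at most
$$J\sum_{K\ge1}\frac{\ell^K}{K!}\,C^Kz^{K-1}\delta^2\le Cn\delta^2e^{C\ell z}.$$
If $n\ge\eta^{-2}$, then $z\le\log n$ and $\ell z\le1$, so the divergence is $\lesssim\eta^2$. Fix $\eta$ to make it at most $1/2$. By Pinsker's inequality, the two error probabilities of any test between the priors sum to at least $1/2$.

**Step 4: Reduction to testing.** With $\eta$ fixed, (7) gives $\Delta\gtrsim(n/N)\rho(n^{-1/2})$. Also $\sqrt n\,\rho(n^{-1/2})\to\infty$. For $n_0$ large, Chebyshev's inequality shows that under each prior, $\Psi$ lies within $\Delta/4$ of its mean with probability at least $7/8$.

Given $\hat\Psi$, choose the prior whose mean is closer to it. This test can err only if $\Psi$ is more than $\Delta/4$ from its mean or $|\hat\Psi-\Psi|\ge\Delta/4$. By Step 3, the latter event has probability at least $1/8$ under one of the priors. Hence $\hat\Psi$ has error at least $\Delta/(4\sqrt8)$ on some chain. □

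## Appendix C: Proofs of Lemmas 2 and 3 and Proposition 2

**Proof of Lemma 2.** Let $\mathcal X$ be a coalition of state-action pairs containing $(s,1)$. Define three probabilities:

- $A_{\mathcal X}$, that there is a trial at $s$ and the prefix uses only pairs in $\mathcal X$;
- $\gamma x_{\mathcal X}$, that a segment with law $\xi_s$ stays in $\mathcal X$ and ends in a trial;
- $B_{\mathcal X}$, that such a segment stays in $\mathcal X$ and ends in conversion.

Assumption 3 gives $x_{\mathcal X}\in[0,1]$. By Section 2.3,
$$\mathbb P(E_{s,i}\text{ and all pairs of }\mathcal P\text{ lie in }\mathcal X)=b_sA_{\mathcal X}B_{\mathcal X}\,(b_s\gamma x_{\mathcal X})^i.\tag{9}$$

Now include each pair other than $(s,1)$ in $\mathcal X$ independently with probability $t$, and integrate against $t^j\,dt$ on $[0,1]$. A path in $E_{s,i}$ lies in $\mathcal X$ with probability $t^{u-1}$. The left side of (9) therefore becomes $\mathbb E[\mathbb I_{E_{s,i}}/(u+j)]$. The right side becomes $(b_s\gamma)^i$ times the $i$-th moment of a positive measure on the points $x_{\mathcal X}$, and this measure does not depend on $i$.

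Setting $i=0$ bounds the masses. A path belongs to at most $u$ of the events $E_{s,0}$, so $\sum_sW_s\le1$. □

**Proof of Lemma 3.** For $\gamma\le b$, take $f=\sum_{i<k}\gamma^ix^i$ with $k=\lceil\log(e/\delta)/\log(1/\gamma)\rceil$. Then $\|h-f\|_\infty\lesssim\delta$ and $\|f\|_R^2=\sum_{i<k}(\gamma/b)^i$, which suffices. Suppose now that $\gamma>b$.

*Step 1: Duality.* On $C[0,1]$, define the seminorm
$$\mathcal E(\varphi)=\inf_f\{\|\varphi-f\|_\infty+\delta\|f\|_R\}.$$
By Hahn–Banach, some linear functional is dominated by $\mathcal E$ and equals $\mathcal E(h)$ at $h$. Since $\mathcal E\le\|\cdot\|_\infty$, it is given by a signed measure $\sigma=\sigma_+-\sigma_-$ of norm at most $1$. Since $\mathcal E(f)\le\delta\|f\|_R$ for polynomials,
$$\sum_iR^{-2i}\Big(\int x^i\,d\sigma\Big)^2\le\delta^2.$$
Let $g(\zeta)=\int(\zeta-x)^{-1}d\sigma(x)$. By its Laurent expansion, the mean of $|g|^2$ on $\Gamma$ is at most $\delta^2$. Also $\mathcal E(h)=y\,g(y)$. It remains to show that $|g(y)|\lesssim\delta^\omega$.

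*Step 2: A bounded substitute for $g$.* For $\zeta\notin[0,1]$, the principal root $r(\zeta)=\sqrt{1-1/\zeta}$ has positive real part. For $x\in[0,1]$, so does
$$\frac{\zeta-x}{\zeta r(\zeta)}=\frac{1-x}{r(\zeta)}+x\,r(\zeta).$$
Consequently the functions $g_\pm(\zeta):=\zeta r(\zeta)\int(\zeta-x)^{-1}d\sigma_\pm(x)$ have nonnegative real part.

Put $B=e^{-g_-}-e^{-g_+}$. It is holomorphic off $[0,1]$ and satisfies
$$|B|\le2,\qquad|B|\le|g_+-g_-|=|\zeta r(\zeta)g(\zeta)|.$$
Both $g_\pm(y)$ lie in $[0,y/(y-1)]$, so $|B(y)|\gtrsim|g(y)|$.

*Step 3: The two-constants inequality.* Let $\varpi$ be the harmonic measure of $D$ at $y$, restricted to $\Gamma$. Its mass is $\omega$ by Appendix A. It is dominated by the harmonic measure of the full disc, so its density with respect to normalized arc length is at most $(R+y)/(R-y)$. Subharmonicity of $\log|B|$ (see Ransford 1995, Section 4.3) and Jensen's inequality give
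$$\log|B(y)|\le(1-\omega)\log2+\int_\Gamma\log|B|\,d\varpi\le\log2+\frac\omega2\log\Big(\frac1\omega\int_\Gamma|B|^2d\varpi\Big)\le C+\omega\log\delta.$$
Hence $\mathcal E(h)\lesssim\delta^\omega$. □

**Proof of Proposition 2.** Write $\bar b_s=1-b_s$. For $\varphi\in C[0,1]$, define
$$\Lambda_s(\varphi)=\frac1{b_s}\left\{\int\bar b_s\varphi(\bar b_sx)\,d\nu_{s,0}+\int\big[\varphi(x)-b_s\varphi(b_sx)-\bar b_s\varphi(\bar b_sx)\big]d\nu_{s,1}\right\}.$$
By Lemma 2, $\mathbb EZ_s=\Lambda_s(f)$. Since $h=\sum_i\gamma^ix^i$, Lemmas 1 and 2 give $\pi_s^a(\mathcal M_s^a)=\Lambda_s(h)$. Moreover $|\Lambda_s(\varphi)|\le3W_s\|\varphi\|_\infty/b$. The total bias is thus at most $3W\|h-f\|_\infty/b$.

On any path, at most $u$ of the $Z_s$ are nonzero, so $Z^2\le u\sum_sZ_s^2$. For fixed $s$ the events $E_{s,i}$ are disjoint, and $\kappa_{s,i}\le1/u$. Lemma 2 gives $\mathbb E[\mathbb I_{E_{s,i}}/u]\le(b_s\gamma)^iW_s$. Therefore
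$$\mathbb EZ^2\le\sum_{s\in\mathbb T}\sum_i\frac{f_i^2}{\gamma^{2i}b_s^{2i+2}}\,(b_s\gamma)^iW_s\le\frac W{b^2}\|f\|_R^2.$$
Since $\sqrt{W/n}=W\delta$, the error is at most $(3W/b)(\|h-f\|_\infty+\delta\|f\|_R)$. Lemma 3 finishes the proof. □

## Appendix D: Proof of the upper bound in Theorem 2

**Step 1: Ranks.** Let $H=1+\log m$. For $s\in\mathbb S_a$, let $I_s$ indicate that the path has a trial at $s$. Order the states that have trials by the time of their first trial. Let $V_s$ be the reciprocal of the rank of $s$ in this order, with $V_s=0$ if $I_s=0$. Then $V_s$ is determined by the prefix, and $\sum_sV_s\le H$. Put
$$\alpha_s=\mathbb EI_s,\qquad Q_s=\mathbb EV_s\le\alpha_s.$$
A path with a trial at $s$ has $1/u\le V_s$. Hence $W_s\le Q_s$ and $\pi_s^a(\mathcal M_s^a)\le Q_s$. In particular, the counterfactual total lies in $[0,H]$. Since $m\le N$, we may assume that $N$ exceeds any fixed constant.

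**Step 2: A correlation bound.** We claim that, summing over states with $\alpha_s>0$,
$$\mathbb E\Big(\sum_s\frac{Q_s}{\alpha_s}I_s\Big)^2\le2H^2.\tag{10}$$
Let $I_{s,s'}$ indicate that there is a trial at $s$, and a trial at $s'$ no earlier than the first trial at $s$. Then $I_sI_{s'}\le I_{s,s'}+I_{s',s}$. Given $I_s=1$, the variable $I_{s,s'}$ is independent of the prefix at $s$. So
$$\frac{Q_s}{\alpha_s}\,\mathbb EI_{s,s'}=\mathbb E[V_sI_{s,s'}]\le\mathbb E[V_sI_{s'}].$$
The left side of (10) is therefore at most
$$2\sum_{s'}\frac{Q_{s'}}{\alpha_{s'}}\,\mathbb E\Big[I_{s'}\sum_sV_s\Big]\le2H\sum_{s'}Q_{s'}\le2H^2.$$

**Step 3: Screening and rare states.** Let
$$L=\Big\lceil\frac{\log N}{\log(1/\gamma)}\Big\rceil,\qquad n=\Big\lfloor\frac N{L+2}\Big\rfloor,\qquad\vartheta=\frac{40\log N}{bn}.$$
Form a screening batch and batches $0,\dots,L$, each of $n$ paths. Call $s$ *frequent* if the mean of $V_s$ in the screening batch is at least $2\vartheta$, and *rare* otherwise.

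By Chernoff bounds, with probability at least $1-N^{-3}$ every frequent state has $Q_s\ge\vartheta$ and every rare state has $Q_s\le4\vartheta$. Condition on a screening batch with this property.

Apply Algorithm 1 to the rare states, using batch $0$ and $W=4m\vartheta$. By Proposition 2, its error is
$$\lesssim W^{1-\omega/2}n^{-\omega/2}\lesssim\frac{(m\log N)^{1-\omega/2}}n\lesssim(\log N)^2\,\frac{m^{1-\omega/2}}N.\tag{11}$$

**Step 4: Frequent states.** Given a path $\mathcal P$ and segments $e_1,\dots,e_L$, form a new path as follows. Keep the prefix of $\mathcal P$ at $s$, and append $e_1,e_2,\dots$ up to the first segment that ends in absorption. Before each appended segment, insert a trial whose action is independently $1$ with probability $b_s$ and $a$ otherwise.

Let $F_s(\mathcal P;e_1,\dots,e_L)$ be the expected credit of $(s,a)$ on this path. Set $F_s=0$ if $\mathcal P$ has no trial at $s$ or no segment ends in absorption. Then $0\le F_s\le V_s(\mathcal P)$. For independent $\mathcal P\sim\mathcal M$ and $e_j\sim\xi_s$, Section 2.3 gives
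$$0\le\pi_s^a(\mathcal M_s^a)-\mathbb EF_s\le\gamma^LQ_s\le Q_s/N.\tag{12}$$

In batch $j\ge1$, take the paths whose first trial at $s$ has action $1$, and list the segments following that trial. The length $N_{s,j}$ of this list is binomial with parameters $n$ and $b_s\alpha_s$. Given the length, the entries are independent with law $\xi_s$.

Let $\hat U_s$ be the average of $F_s$ over all $\mathcal P$ in batch $0$ and all choices of $e_j$ from the $j$-th list. Set $\hat U_s=0$ if a list is empty. Our estimate for the frequent states is $\sum_s\hat U_s$.

For the analysis, put $n_s=nb_s\alpha_s/2$. Define $\tilde U_s$ by replacing each normalizing factor $1/N_{s,j}$ in this average by $1/\max(N_{s,j},n_s)$. A Chernoff bound gives $\mathbb P(N_{s,j}<n_s)\le N^{-5}$. Thus $\tilde U_s=\hat U_s$ for all frequent $s$ with probability at least $1-N^{-3}$.

**Step 5: Bias and variance.** The renormalized empirical measure of each list has mass at most one. Its expectation is $\xi_s$ times a number in $[1-N^{-5},1]$. The batches are independent, so by (12) the bias of $\sum_s\tilde U_s$ is at most $H(N^{-1}+LN^{-5})$.

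For the variance we use the Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1). It states that the variance of a function of independent inputs is at most half the sum of the mean squared changes caused by resampling one input.

Resampling a path in batch $0$ changes $\sum_s\tilde U_s$ by at most $H/n$. Now replace a path $\mathcal P$ in batch $j\ge1$ by an independent copy $\mathcal P'$. Adding or deleting one list entry changes the renormalized measure by at most $2/n_s$ in total variation norm. Let $\hat Q_s$ be the mean of $V_s$ in batch $0$. The change in $\sum_s\tilde U_s$ is then at most
$$\frac4{bn}\sum_{s\text{ frequent}}\frac{\hat Q_s}{\alpha_s}\big(I_s(\mathcal P)+I_s(\mathcal P')\big).\tag{13}$$

The $\hat Q_s$ are independent of $\mathcal P$ and $\mathcal P'$. Since $Q_s\ge1/n$, we have $\mathbb E\hat Q_s^2\le Q_s^2+Q_s/n\le2Q_s^2$. By Cauchy–Schwarz, $\mathbb E[\hat Q_s\hat Q_{s'}]\le2Q_sQ_{s'}$. Expanding the square and using (10), the mean square of (13) is $\lesssim H^2/n^2$. There are $(L+1)n$ paths, so
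$$\operatorname{Var}\sum_s\tilde U_s\lesssim\frac{LH^2}n\lesssim\frac{(\log N)^4}N.\tag{14}$$

**Step 6: Conclusion.** Add the estimates for the rare and frequent states, and clip the sum to $[0,H]$. Clipping cannot increase the error. The exceptional events of Steps 3 and 4 add at most $2H^2N^{-3}$ to the mean squared error. Subtract the result from the sample mean of the factual credit. By (11), (14) and the bias bound in Step 5, the resulting estimator of $\Psi$ has error
$$\lesssim(\log N)^2\left(\frac1{\sqrt N}+\frac{m^{1-\omega/2}}N\right).\qquad\square$$
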